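# From ODE Models to Fixed-Step First-Order Methods and Back via Shortest Paths in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much time an ODE model needs to achieve a prescribed convergence guarantee, and how this time converts into iterations. The models have arbitrary bounded memory kernels, normalized so that the gradient coefficient is at most one. Their guarantees must hold in every dimension and for every smoothness constant. For convex functions and a general class of quadratic guarantees, the least time, up to vanishing slack in the guarantee, is the length $\ell$ of a shortest monotone path in the plane. For every $n$, this path yields an $n$-step proximal method with stepsize at most $\ell^2/(2n^2)$ and the same guarantee. For $\mu$-strongly convex functions, $\mu\ge0$, we treat guarantees that bound a nonnegative combination of the final gap and squared gradient norm by one of the initial gap and squared distance. Here $\lceil \ell\sqrt{(L+\mu)/2}\,\rceil+1$ gradient evaluations suffice on $L$-smooth functions, for every $L$, and no fixed-step method improves the leading term as $L\to\infty$.

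## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^*$ and minimum value $f^*$. Many first-order methods for

$$\min_{x\in\mathbb R^d} f(x)$$

have continuous-time limits of the form

$$\dot X(t)=-\int_0^t H(t,\tau)\nabla f(X(\tau))\,d\tau,\qquad X(0)=x_0. \tag{1}$$

For example, the *H-kernel* $H(t,\tau)=\tau^3/t^3$ gives the ODE model of Nesterov's accelerated gradient method (AGM) [15, 12]. Kim and Yang [11] developed a continuous-time performance estimation problem (PEP) that proves a rate for (1) by checking that an integral kernel is positive semidefinite. In several examples they found that the resulting rates match those of known discrete methods.

The use of ODEs in algorithm design rests on the expectation that such agreement is the rule. This raises two questions. If some model satisfies a guarantee, does an algorithm satisfy it too, with the same constants and a predictable cost? Conversely, can a search among ODE models miss an algorithm?

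We answer both questions for fixed-step methods and for the guarantees specified in Sections 2 and 4. Time is normalized so that $|H|\le1$ at the diagonal.

- **Convex functions (Theorem 1).** Each guarantee has a length $\ell$, defined by a planar shortest-path problem. It is the least horizon of a model, up to vanishing slack. It is also the limiting value of $n\sqrt{2s}$ for the best $n$-step proximal methods with stepsize $s$. One formula converts the path into both a kernel and a discrete method.
- **Gradient methods (Theorem 2).** Consider any mixture of function-value and gradient-norm criteria on $\mu$-strongly convex functions. If a model achieves it at time $T$, then a gradient method achieves it with at most $\lceil T\sqrt{(L+\mu)/2}\,\rceil+1$ evaluations, for every $L$. Conversely, the best fixed-step methods need $(\ell+o(1))\sqrt{L/2}$ evaluations.

We assume only that the model's guarantee is true, and nothing about how it was proved. The discrete method is built from the guarantee and need not follow the trajectory of the given model.

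### 1.1 Related work

**ODE models and discretization.** Time changes produce arbitrarily fast continuous-time rates [21], so a normalization is necessary. Muehlebach and Jordan [13] prove lower bounds for normalized dynamics by linearization. Ushiyama, Sato and Matsuo normalize through numerical stability [19], and transfer Lyapunov proofs to discrete schemes in [18]. H-kernels come from [12].

**Optimal discrete methods.** The PEP approach [4, 17, 3] led to OGM [7], which is exactly optimal [1], and to OGM-G [8]. Accelerated proximal methods go back to [6]. Recent work introduces lemniscate acceleration and ITEM-f [9], proves fixed-step optimality results for smooth convex minimization [5], and finds the exact complexity of function-value minimization under weighted initial conditions [2]. We claim no novelty for the discrete rates in these cases.

Our lower bound eliminates the unknown method from its PEP certificate, an idea also used for a gradient-norm criterion in [20]. We eliminate whole blocks of iterates, which makes the argument applicable to ODEs. The duality between function values and gradient norms is studied in [11, 10, 14].

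## 2 Preliminaries and notations

We write $\|\cdot\|$ for the norm of $\mathbb R^d$ and $|\cdot|$ for that of $\mathbb R^2$. In proofs we translate so that $x_0=0$.

**Function classes.** Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. A function is *smooth* if its gradient is Lipschitz.

The Moreau envelope $f(x)=\min_y\{F(y)+\frac L2\|x-y\|^2\}$ of a closed proper convex $F$ lies in $\mathcal F_{0,L}$. Every $f\in\mathcal F_{\mu,L}$ is the envelope of a $\mu$-strongly convex $F$. The two functions have the same minimizers and minimum, and $f\le F$. Moreover, $g\in\partial F(y)$ if and only if $g=\nabla f(y+g/L)$, and in that case $f(y+g/L)=F(y)+\|g\|^2/(2L)$.

**Models.** A *model* with horizon $T$ is (1) with $H$ bounded and Borel on $\{0\le\tau\le t\le T\}$. It is *normalized* if

$$\limsup_{(t,\tau)\to(t_0,t_0)}|H(t,\tau)|\le1\qquad\text{for all }t_0\in(0,T).$$

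Any continuous kernel becomes normalized in the new time $\int_0^t\sqrt{|H(s,s)|+\varepsilon}\,ds$, for any $\varepsilon>0$. The output of a model is $X(T)$. We write $A(t,\tau)=\int_\tau^tH(s,\tau)\,ds$.

**Fixed-step methods.** A *gradient method* with $N$ evaluations computes $x_k=x_0-\sum_{j<k}a_{kj}\nabla f(x_j)$ and outputs $x_N$. An $n$-step *proximal method* computes

$$y_k=x_0-\sum_{j=1}^kB_{kj}g_j,\qquad g_k\in\partial f(y_k),$$

and outputs $y_n$ with the subgradient $g_n$. Its *stepsizes* are $B_{kk}\ge0$. All coefficients are scalars independent of $f$.

**Guarantees.** For an output $x$ with (sub)gradient $g$, put $y=x-x_0$ and $u=x^*-x_0$. We consider

$$\alpha\,(f(x)-f^*)+q(y,g,u)\le\beta\,(f(x_0)-f^*)+\nu\|u\|^2, \tag{G}$$

$$q(y,g,u)=q_1\|y\|^2+q_2\langle y,g\rangle+q_3\|g\|^2+\langle q_4y+q_5g,u\rangle .$$

We assume that

$$\alpha,\beta,\nu,q_1,q_3\ge0,\qquad\kappa:=q_2+2\sqrt{q_1q_3}\ge0,\qquad\alpha+\kappa+q_3>0,$$

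and that $q_4=q_5=0$ if $\nu=0$. The conditions $q_1,q_3,\kappa\ge0$ hold whenever $q$ is convex in $(y,g)$.

A model *satisfies* (G) if (G) holds for every smooth convex $f$, in every dimension, for every $x_0$ and every minimizer. For a proximal method, $f$ ranges over closed proper convex functions. We write $(\mathrm G_\varepsilon)$ for (G) with $(\beta,\nu)$ replaced by $(\beta+\varepsilon,\nu+\varepsilon)$.

## 3 Shortest paths for convex objective functions

### 3.1 The length of a guarantee

With the convention $0/0=0$, define

$$a=\Big(-\frac{q_4}{2\sqrt\nu},\ \sqrt{q_1}\Big),\qquad b=\Big(\frac{q_5}{\sqrt\nu},\ 2\sqrt{q_3}\Big).$$

We call $(\alpha,\beta,\nu,\kappa,a,b)$ the *data* of (G). For a pair $w=(w_1,w_2)$ of vectors, write $a\cdot w=a_1w_1+a_2w_2$. With $w_1=\sqrt\nu\,u$,

$$q(y,g,u)-\nu\|u\|^2=\max_{w_2}\big\{\kappa\langle y,g\rangle+\langle g,b\cdot w\rangle-2\langle y,a\cdot w\rangle-\|w\|^2\big\}. \tag{2}$$

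For $\eta,\zeta\ge0$, set

$$Y=\eta b-(\zeta,0),\qquad\rho=1-\kappa\eta-\sqrt\nu\,\zeta .$$

The pair $(\eta,\zeta)$ is a *state* if $\rho\ge0$ and $a\cdot Y+|a||Y|\le1$. The states form a closed convex set. The *position* of a state is

$$z=Y+\frac{|Y|^2}{1-a\cdot Y+W}\,a,\qquad W=\sqrt{(1-a\cdot Y)^2-|a|^2|Y|^2}.$$

The denominator is at least $1/2$, and direct substitution gives

$$Y=z-\tfrac12|z|^2a,\qquad W=1-a\cdot z. \tag{3}$$

When $q=q_3\|g\|^2$, we simply have $z=(-\zeta,2\sqrt{q_3}\,\eta)$.

A state is *initial* if $(\alpha+\kappa)\eta\le1$ and $\rho\le\beta\eta$. A sequence or curve of states is *monotone* if $\eta$ and $\zeta$ are nonincreasing and $\zeta/\eta$ is nonincreasing where $\eta>0$.

**Definition 1.** A *path* is a monotone Lipschitz curve of states, parametrized by $p\in[0,1]$, from an initial state to $(0,0)$. It carries a nondecreasing Lipschitz clock $t(p)$ with $t(0)=0$ such that

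$$|z(p')-z(p)|^2\le2\rho(p')\,\eta(p)\,\big(t(p')-t(p)\big)^2\qquad(p\le p'). \tag{4}$$

The *length* $\ell\in[0,\infty]$ of (G) is the infimum of the durations $t(1)$.

By monotonicity, (4) is equivalent to $|\dot z|\le\sqrt{2\rho\eta}\,\dot t$ almost everywhere. Thus $\ell$ is a distance along monotone curves in the metric $|dz|^2/(2\rho\eta)$.

**Theorem 1.** *Let (G) satisfy the assumptions of Section 2, and let $\ell$ be its length.*

(a) $\displaystyle\ell=\lim_{\varepsilon\downarrow0}\ \inf\{T:\text{a normalized model with horizon }T\text{ satisfies }(\mathrm G_\varepsilon)\}$.

(b) *If $\ell<\infty$, then for every $n\ge1$ some $n$-step proximal method with constant stepsize $s\le\ell^2/(2n^2)$ satisfies (G).*

(c) *Consider a sequence of proximal methods with positive stepsizes that satisfy (G). If their largest stepsize tends to zero, then $\liminf\sum_k\sqrt{2B_{kk}}\ge\ell$.*

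In particular, if a normalized model with horizon $T$ satisfies (G), then so does an $n$-step proximal method with stepsize at most $T^2/(2n^2)$.

The proof uses discrete paths. A *chain* with steps $s_1,\dots,s_M$ is a monotone sequence of $M+1$ states, from an initial state to $(0,0)$, with

$$|z_j-z_{j-1}|^2\le4s_j\rho_j\eta_{j-1}.$$

Its *cost* is $\sum_j\sqrt{2s_j}$ and its *mesh* is $\max_js_j$.

### 3.2 From methods to chains

Split the indices of a proximal method into consecutive blocks. Let $s_j$ be the largest absolute row sum of the $j$th diagonal block of $B$. We define the cost and mesh of the splitting as for a chain.

**Proposition 1.** *Suppose that a proximal method with positive stepsizes satisfies (G). For every splitting and every $\varepsilon>0$, there is a chain for $(\mathrm G_\varepsilon)$ with steps $s_1,\dots,s_M$.*

*Proof.* **Step 1: a certificate.** Take as variables the Gram matrix of $(g_1,\dots,g_n,u)$ and numbers $h_0,\dots,h_n$. Set $y=-Bg$, $y_0=0$ and $(y_\star,g_\star,h_\star)=(u,0,0)$. Let $\mathcal C$ be the closed convex cone on which

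$$D_{ij}:=h_j-h_i+\langle g_i,y_i-y_j\rangle\ge0\qquad(i\in\{1,\dots,n,\star\},\ j\in\{0,\dots,n,\star\},\ j\ne i).$$

At a point of $\mathcal C$, the function $F=\max_i\{h_i+\langle g_i,\cdot-y_i\rangle\}$ interpolates the data, is minimized at $u$, and has $0\le F(0)\le h_0$. Hence

$$\Gamma:=\alpha h_n+q(y_n,g_n,u)-(\beta+\varepsilon)h_0-(\nu+\varepsilon)\|u\|^2\le-\varepsilon(h_0+\|u\|^2).$$

If $u=0$, then $\langle g_k,y_k\rangle\ge0$ and $B_{kk}>0$ force $g_k=0$ by induction. This gives $h_k=0$ for $k\ge1$. So $\Gamma<0$ on $\mathcal C\setminus\{0\}$, and $-\Gamma$ is interior to the dual cone of $\mathcal C$.

That dual cone is the closure of the convex cone generated by the $D_{ij}$ and the positive semidefinite forms. A convex set and its closure have the same interior. Therefore there are $\lambda_{ij}>0$ such that

$$\Gamma+\sum\lambda_{ij}D_{ij}\le0\qquad\text{for all }g,u,h. \tag{5}$$

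From now on, $\beta,\nu,a,b$ denote the data of $(\mathrm G_\varepsilon)$. Define the $n\times n$ matrix $\Lambda$ by $\Lambda_{ij}=-\lambda_{ij}$ for $i\neq j$ and $\Lambda_{ii}=\sum_j\lambda_{ij}+\kappa\delta_{in}$, where the sum includes $j=0,\star$. The coefficients of $h$ in (5) must vanish, so

$$\sum_i\lambda_{i0}=\beta,\qquad\sum_i\Lambda_{ij}=\lambda_{\star j}+(\alpha+\kappa)\delta_{jn},\qquad\sum_j\Lambda_{ij}=\lambda_{i0}+\lambda_{i\star}+\kappa\delta_{in}.$$

By strict diagonal dominance, every principal submatrix of $\Lambda$ has a nonnegative inverse. In dimension one, (2) and (5) give

$$g^\top\Lambda y-\frac{w_1}{\sqrt\nu}\sum_i\lambda_{i\star}g_i+g_n\,b\cdot w-2y_n\,a\cdot w\le|w|^2\qquad(g\in\mathbb R^n,\ w\in\mathbb R^2). \tag{6}$$

**Step 2: the states.** For $0\le k\le n$, let $\pi^k\ge0$ be supported on $\{k+1,\dots,n\}$ and solve $(\Lambda^\top\pi^k)_j=\delta_{jn}$ for $j>k$. In particular $\pi^n=0$. Define

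$$\eta_k=\pi_n^k,\qquad\zeta_k=\nu^{-1/2}\sum_i\pi_i^k\lambda_{i\star},\qquad e_j^k=\delta_{jn}-(\Lambda^\top\pi^k)_j .$$

Then $e^k\ge0$ is supported on $\{1,\dots,k\}$, and the row sums give

$$\rho_k=\sum_je^k_j+\sum_i\pi_i^k\lambda_{i0}\ge0.$$

Let $k<n$. The column sums are positive, so the equation at an index $k<j<n$ prevents $\pi^k$ from attaining its maximum there. Thus $\pi_i^k\le\eta_k$ for all $i$, and $\eta_k>0$. It follows that $\rho_0\le\beta\eta_0$. The equation at $j=n$ gives $(\alpha+\kappa)\eta_0\le1$.

Let $k<l$. On indices above $k$ we have $\Lambda^\top(\pi^k-\pi^l)=e^l\ge0$, so $\pi^k\ge\pi^l$. For $l<n$, the same argument on $\{k+1,\dots,n-1\}$ gives $\pi^k/\eta_k\ge\pi^l/\eta_l$. Hence $(\eta_k,\zeta_k)$ is monotone, and it ends at $(0,0)$.

**Step 3: the step inequality.** Let $\{k+1,\dots,l\}$ be a block with row-sum bound $s$. In (6), take

$$g=\theta\pi^k+\theta'\pi^l,\qquad\theta+\theta'=2a\cdot w .$$

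Then $y_j=0$ for $j\le k$, and

$$g^\top\Lambda y-2y_n\,a\cdot w=-\theta'(e^l)^\top y=\theta\theta'\sigma,\qquad\sigma:=\sum_{k<i\le j\le l}e_j^lB_{ji}\pi_i^k\le s\rho_l\eta_k .$$

All entries of $B$ outside the block have disappeared. Inequality (6) becomes

$$\theta\theta'\sigma+(\theta Y_k+\theta'Y_l)\cdot w\le|w|^2. \tag{7}$$

Taking $\theta'=0$ gives $2(a\cdot w)(Y_k\cdot w)\le|w|^2$ for all $w$, that is, $a\cdot Y_k+|a||Y_k|\le1$. So the pairs at all block boundaries are states. By (3), we can rewrite (7) as

$$\theta\theta'\Big(\sigma-\tfrac14|z_k-z_l|^2\Big)\le|v|^2,\qquad v:=w-\tfrac12(\theta z_k+\theta'z_l),$$

subject to $2a\cdot v=\theta W_k+\theta'W_l$.

Choose $\theta=W_l+\delta$ and $\theta'=-(W_k+\delta)$ with $\delta>0$. If $W_k=W_l$, take $v=0$. Otherwise $a\ne0$, and we can take $|v|=O(\delta)$, while $|\theta\theta'|\ge\delta|W_k-W_l|$. Letting $\delta\to0$ gives $|z_k-z_l|^2\le4\sigma\le4s\rho_l\eta_k$. $\square$

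### 3.3 From chains to methods

For a state with $\eta>0$, define

$$m=\frac1\eta-\kappa,\qquad\varphi=\frac{\sqrt\nu\,\zeta}{\eta},\qquad r=m-\varphi=\frac\rho\eta .$$

Along a monotone sequence, $m$ is nondecreasing and $\varphi$ is nonincreasing. The state is initial exactly when $m\ge\alpha$ and $r\le\beta$.

**Proposition 2.** *Consider a monotone sequence of states indexed by $0,\dots,n$ and ending at $(0,0)$, with $\eta_{k-1},\rho_k>0$ for $1\le k\le n$. With $g_0=0$, define the proximal method*

$$y_k=x_0-\sum_{j=0}^{k-1}\frac{|z_k-z_j|^2}{4\rho_k\eta_j}\,(g_{j+1}-g_j). \tag{8}$$

*Take $x_0=0$. For every closed proper convex $f$ and every $u\in\operatorname{dom}f$,*

$$m_0\big(f(y_n)-f(u)\big)+q(y_n,g_n,u)\le r_0\big(f(0)-f(u)\big)+\nu\|u\|^2. \tag{9}$$

*In particular, the method satisfies (G) if the first state is initial.*

*Proof.* We may replace $f$ by the maximum of finitely many affine minorants, with the value at $u$ as close to $f(u)$ as desired. So assume that $f$ is finite.

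Put $y_0=0$, $\Delta_k=g_{k+1}-g_k$ and $E_k(y)=f(y)-f(y_k)-\langle g_k,y-y_k\rangle$. Then $E_k\ge0$ for $k\ge1$, and

$$\langle\Delta_k,y-y_k\rangle=E_k(y)-E_{k+1}(y)+E_{k+1}(y_k).$$

Define $\Sigma=\sum_{k<n}\langle\Delta_k,m_ky_n-\varphi_ku-r_ky_k\rangle$. Summation by parts, monotonicity and $E_n(y_n)=0$ give

$$\Sigma\ge m_0E_0(y_n)-\varphi_0E_0(u)=m_0\big(f(y_n)-f(u)\big)-r_0\big(f(0)-f(u)\big).$$

Let $v_k=\Delta_k/\eta_k$, $V=\sum v_k$, $Z=\sum z_k\otimes v_k$ and $U=\sum|z_k|^2v_k$. By (8), $U=-4y_n$ and

$$-\sum_k\rho_k\langle v_k,y_k\rangle=\tfrac18\sum_{j,k}|z_k-z_j|^2\langle v_j,v_k\rangle=\tfrac14\langle V,U\rangle-\tfrac14\|Z\|^2 .$$

For $w_1=\sqrt\nu\,u$, identity (3) now yields

$$\Sigma+\kappa\langle y_n,g_n\rangle+\langle g_n,b\cdot w\rangle=\sum_k\langle v_k,y_n-\rho_ky_k+Y_k\cdot w\rangle=-\tfrac14\|Z\|^2+\langle Z,w\rangle+2\langle y_n,a\cdot w\rangle .$$

Thus $\Sigma$ plus the expression maximized in (2) equals $-\|w-Z/2\|^2\le0$. This proves (9). $\square$

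We need three limit statements, which are proved in Appendix A.

**Lemma 1.** *Consider chains for guarantees whose data converge to those of (G). If their meshes tend to zero and their costs tend to $T<\infty$, then (G) has a path of duration $T$.*

**Lemma 2.** *Let $\varepsilon_j\to0$. Normalized models satisfying $(\mathrm G_{\varepsilon_j})$ have $\liminf T_j\ge\ell$. Gradient methods satisfying $(\mathrm G_{\varepsilon_j})$ on $\mathcal F_{0,L_j}$, with $L_j\to\infty$, have $\liminf N_j\sqrt{2/L_j}\ge\ell$.*

**Lemma 3.** *Given a path of duration $T_0$ and $\varepsilon>0$, one can shorten its beginning by an arbitrarily small amount, modify its end and reparametrize it so that*

$$H(t,\tau)=-\partial_t\partial_\tau\frac{|z(t)-z(\tau)|^2}{4\rho(t)\eta(\tau)} \tag{10}$$

*is a normalized model with horizon at most $T_0+\varepsilon$. Its output satisfies (9), with $m_0,r_0$ taken at the new first state.*

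Here and below we assume that $\eta>0$ on $[0,1)$ and $\rho>0$ on $(0,1]$. This costs nothing. By (4), a state on a path with $\eta=0$ is $(0,0)$, and a state on a path with $\rho=0$ is initial, so the path can be trimmed.

*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 3. Part (c) follows from Proposition 1 and Lemma 1.

For (b), sample nearly optimal paths finely and apply Lemma 1. This gives a path of duration $\ell$. Define

$$S(p,p')=\frac{|z(p')-z(p)|^2}{4\rho(p')\eta(p)}\quad(p<p'),\qquad S(p,p)=0.$$

By (4), $S(p,p')\le\frac12(t(p')-t(p))^2$, so $S$ is continuous.

We use the Knaster–Kuratowski–Mazurkiewicz lemma: closed subsets $C_1,\dots,C_n$ of a simplex with $n$ vertices have a common point if every point lies in some $C_k$ for which its $k$th barycentric coordinate is positive. Apply it to the partitions $0=p_0\le\dots\le p_n=1$, with coordinates $p_k-p_{k-1}$. Let $C_k$ consist of the partitions for which $S(p_{k-1},p_k)$ is the largest of the $n$ values. The hypothesis holds because $S(p,p)=0$.

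We obtain a partition on which all $n$ values equal some $s$. One interval has duration at most $\ell/n$, so $s\le\ell^2/(2n^2)$. If $s>0$, then (8) has constant stepsize $s$ and satisfies (G). If $s=0$, then $z(0)=0$, and Proposition 2 applied to the two endpoints shows that the output $x_0$ satisfies (G). $\square$

**AGM ODE.** For $f(x)-f^*\le\nu\|u\|^2$, a shortest path has $\eta=1$ and $\rho=t^2/T^2$, where $T=\sqrt{2/\nu}$. It then lowers $\eta$ to zero at no cost. On the first part, (10) gives $H=\tau^3/t^3$.

**OGM-G ODE.** For $\|g\|^2\le\beta(f(x_0)-f^*)$, a shortest path has $\zeta=0$ and $\eta=(T-t)^2/8$, where $T=\sqrt{8/\beta}$. Formula (10) gives $H=(T-t)^3/(T-\tau)^3$, the model of [16] in the normalization of [11].

## 4 Strongly convex objective functions and gradient methods

Fix $\mu\ge0$ and weights $\alpha,c,\beta,\nu\ge0$ with $\alpha+c>0$ and $\beta+\nu>0$. For $\mu$-strongly convex $f$, consider

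$$\alpha\,(f(x)-f^*)+c\,\|\nabla f(x)\|^2\le\beta\,(f(x_0)-f^*)+\nu\|x_0-x^*\|^2. \tag{11}$$

Let $T_\mu$ be the least normalized horizon for (11), defined by the limit in Theorem 1(a) but over smooth $\mu$-strongly convex functions. Let $N_L$ be the least number of evaluations of a fixed-step gradient method that satisfies (11) on $\mathcal F_{\mu,L}$ in every dimension.

Put $\hat\nu=\nu+\mu(\alpha-\beta)/2$. When $\hat\nu\ge0$, let $(\hat{\mathrm G})$ be the instance of (G) with weights $\alpha,\beta,\hat\nu$ and

$$q=c\|g+\mu y\|^2+\tfrac12\mu\alpha\|y\|^2.$$

For $c>0$, put

$$P(r)=\frac{r^2}{4c}+\mu r+\nu-\frac{\mu\beta}2,\qquad\alpha_*=\beta+\frac{4c\nu}{\beta+2\sqrt{cP(\beta)}} .$$

Define $\ell_\mu$ in three cases.

(i) If $c=0$, set $\ell_\mu=0$ for $\alpha\le\beta$, and otherwise

$$\ell_\mu=\int_0^{1-\beta/\alpha}\frac{\sqrt\alpha\,d\xi}{\sqrt{(1-\xi)(2\hat\nu-\mu\alpha\xi^2)}}.$$

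(ii) If $c>0$ and $\alpha\le\alpha_*$, set

$$\ell_\mu=\int_\beta^\infty\frac{dr}{\sqrt{2rP(r)}}.$$

(iii) If $c>0$ and $\alpha>\alpha_*$, let $\ell_\mu$ be the length of $(\hat{\mathrm G})$.

**Theorem 2.** *Under these assumptions,*

$$T_\mu=\ell_\mu=\lim_{L\to\infty}N_L\sqrt{2/L},\qquad\text{and}\qquad N_L\le\Big\lceil\ell_\mu\sqrt{(L+\mu)/2}\,\Big\rceil+1\quad\text{for every }L>\mu .$$

The proof is in Appendix B. Note that the length in case (ii) does not depend on $\alpha$. A function-value bound with weight up to $\alpha_*$ can therefore be added to a gradient-norm guarantee without increasing the optimal horizon.

**Gradient norm from the initial distance.** Take $\mu=\alpha=\beta=0$ and $c=1$. The infimum of the constants attainable at horizon $T$ is $\nu=4\varpi^4/T^4$, where $\varpi=2\int_0^1(1-x^4)^{-1/2}dx$. The substitution $T^2=2N^2/L$ gives the leading term of lemniscate acceleration [9].

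**Unified AGM-G ODE.** For $\hat f=f-\frac\mu2\|\cdot-x_0\|^2$, this model satisfies

$$\|\nabla f(X(T))\|^2\le\beta\,(\hat f(x_0)-\min\hat f)$$

with $\beta=2\mu\operatorname{csch}^2(\sqrt\mu\,T/2)$ [11]. When $\hat f$ has a minimizer, this is (G) for $\hat f$ with $\alpha=\nu=0$ and $q=\|g+\mu y\|^2$. By (13) below, paths obey $\dot r^2\le2r(r^2/4+\mu r)$, and equality is attainable along $\zeta=0$. Integrating from $\beta$ to $\infty$ shows that the infimum over normalized models is

$$\beta=4\mu\operatorname{csch}^2\big(\sqrt{\mu/2}\,T\big).$$

The optimal exponent is thus larger by a factor of $\sqrt2$.

## 5 Correspondence between optimal function values and gradient norms

Theorem 3 of [11] pairs particular proofs of two bounds, stated for modified objectives, with a factor of four between their constants. The same factor relates the optimal constants for $f$ itself.

**Corollary 1.** *For $\mu\ge0$ and $\nu>0$, the guarantees*

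$$f(x)-f^*\le\nu\|x_0-x^*\|^2\qquad\text{and}\qquad\|\nabla f(x)\|^2\le4\nu\,(f(x_0)-f^*)$$

*have the same least normalized horizon $T_\mu$, namely*

$$\int_0^1\frac{dx}{\sqrt{x\,(2\nu+2\mu x-\mu x^2)}}.$$

*Proof.* Substitute $\xi=1-x$ in case (i) and $r=4\nu/x$ in case (ii). $\square$

## 6 Conclusion

For the guarantees treated here, designing an optimal normalized model and designing an asymptotically optimal fixed-step method are the same planar problem. To leading order, one unit of ODE time is worth $\sqrt{L/2}$ gradient evaluations.

Our lower bounds concern dimension-free guarantees and predetermined coefficients. They do not cover adaptive methods, restarts triggered by the trajectory, or Hessian-driven damping. Initial gradient conditions, and final distance criteria with $\mu>0$, are also not covered.

## A Limit arguments

**Discretizing a model.** Fix a model, a function $f$ with $L$-Lipschitz gradient, and the grid $t_k=kT/N$. Consider

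$$x_k=x_0-\sum_{j=1}^k\Big(\int_{t_{j-1}}^{t_j}A(t_k,\tau)\,d\tau\Big)\nabla f(x_{j-1}), \tag{12}$$

and the implicit variant with $\nabla f(x_j)$ in place of $\nabla f(x_{j-1})$. Below, $C$ depends only on $H,T,L$.

By Grönwall's inequality, $X$ is $C\|\nabla f(x_0)\|$-Lipschitz. For both schemes, the errors $\delta_k=\|x_k-X(t_k)\|$ therefore satisfy

$$\delta_k\le\frac CN\Big(\|\nabla f(x_0)\|+\sum_{j\le k}\delta_j\Big).$$

Hence $\max_k\delta_k\le C\|\nabla f(x_0)\|/N$ for large $N$.

### A.1 Proof of Lemma 1

For each chain, put $t_k=\sum_{j\le k}\sqrt{2s_j}$. Monotonicity and the triangle inequality give (4) between any two vertices.

The states are uniformly bounded. If $\alpha+\kappa>0$, the initial condition bounds $\eta_0$. Otherwise $b_2>0$, and (3) gives $b_2\eta_0\le|z_0|\le\sqrt{2\eta_0}\,t_M$, which again bounds $\eta_0$. Then (4) bounds $z$, hence $Y$ and $\zeta$.

Interpolate $(\eta,\zeta,t)$ linearly between vertices, and parametrize proportionally to the increase of $t-\eta-\zeta$. These are monotone, uniformly Lipschitz curves of states. A subsequence converges uniformly to a monotone curve with the required endpoints and duration.

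The oscillation of $Y$ on each segment tends to zero with the mesh. So does that of $z$, which is continuous in $(a,Y)$. For $p<p'$, apply (4) to the first and last vertices in $[p,p']$, if there are any, and pass to the limit. This proves (4) for the limit curve. $\square$

### A.2 Proof of Lemma 2

Let a gradient method satisfy $(\mathrm G_\varepsilon)$ on $\mathcal F_{0,L}$. Let $B$ be its $(N+1)\times(N+1)$ coefficient matrix plus $I/L$. If $(y_i,g_i)$ is a run of $B$ on $F$, then $y_i+g_i/L$ is a run of the gradient method on the envelope of $F$. So $B$ satisfies $(\mathrm G_\varepsilon)$ with $q$ replaced by

$$q(y+g/L,g,u)+\alpha\|g\|^2/(2L).$$

The conditions $q_1,q_3,\kappa\ge0$ persist, since they say that $q(y,g,0)\ge0$ for scalars $y,g\ge0$. The data converge to those of (G) as $L\to\infty$ and $\varepsilon\to0$.

By Proposition 1 and Lemma 1, splittings of these matrices with vanishing mesh have limiting cost at least $\ell$. Singleton blocks cost $(N+1)\sqrt{2/L}$, which proves the second claim.

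Now let a normalized model satisfy $(\mathrm G_\varepsilon)$, and fix $L$. Since $\|\nabla f(x_0)\|\le L\|u\|$, the scheme (12) satisfies the same guarantee on $\mathcal F_{0,L}$ up to an error $C\|u\|^2/N$.

Split its indices according to $M$ equal subintervals of $[0,T]$. Let $H_j$ be the supremum of $|H|$ when both arguments lie in the $j$th subinterval. Then

$$s_j\le\frac1L+\frac{H_jT^2}{2M^2}.$$

Boundedness and normalization give $\limsup_M\sum_j(T/M)\sqrt{H_j}\le T$ by the reverse Fatou lemma. Take $L=M^3$, choose $N$ large enough that the error vanishes, and let $M\to\infty$. We obtain a path for $(\mathrm G_\varepsilon)$ of duration at most $T$.

Finally, sample these paths for $\varepsilon=\varepsilon_j$ and apply Lemma 1 once more. $\square$

### A.3 Proof of Lemma 3

Keep the part of the path on $[p_0,p_1]\subset(0,1)$, and use $t(p)+\varepsilon p/2$ as time. Append a segment of duration $\varepsilon/2$, ending at time $T$, on which

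$$(\eta,\zeta)=\Big(\frac{T-t}{\varepsilon/2}\Big)^2\big(\eta(p_1),\zeta(p_1)\big).$$

Near the origin, $z$ is a smooth function of $Y$ with derivative close to the identity. Also, $|z(p_1)|\le\sqrt{2\eta(p_1)}\,(T_0-t(p_1))$ by (4). On the appended segment we therefore have

$$|\dot z|\le C\varepsilon^{-1}\big(T_0-t(p_1)\big)\sqrt\eta,$$

with an absolute constant $C$. For $p_1$ close to one, the whole curve satisfies $|\dot z|\le\sqrt{2\rho\eta}$.

Shift time to start at zero. The curve is monotone and Lipschitz, $\rho$ is bounded away from zero, and $(T-\tau)|\dot\eta(\tau)|/\eta(\tau)$ is bounded. Differentiation in (10) gives

$$A(t,\tau)=\frac{(z(t)-z(\tau))\cdot\dot z(\tau)}{2\rho(t)\eta(\tau)}+\frac{|z(t)-z(\tau)|^2\dot\eta(\tau)}{4\rho(t)\eta(\tau)^2},$$

$$H(t,\tau)=\frac{\dot z(t)\cdot\dot z(\tau)}{2\rho(t)\eta(\tau)}+\frac{(z(t)-z(\tau))\cdot\dot z(t)\,\dot\eta(\tau)}{2\rho(t)\eta(\tau)^2}-\frac{\dot\rho(t)}{\rho(t)}A(t,\tau).$$

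We set $H=0$ on the exceptional null set. Put $R=(t-\tau)|\dot\eta(\tau)|/\eta(\tau)$. The first term of $H$ is at most $1$ in absolute value, the second is at most $R$, and $|A|\le(t-\tau)(1+R/2)$. Hence $H$ is bounded and normalized.

Sample the curve on a uniform grid. Summation by parts shows that (8) is exactly the implicit variant of (12) for this kernel. Apply Proposition 2 and let $N\to\infty$. $\square$

## B Proof of Theorem 2

As in [11], write $f=\hat f+\frac\mu2\|\cdot\|^2$. Gradient methods can be expressed through either $\nabla f$ or $\nabla\hat f$. The same holds for models. In terms of Volterra operators, the two kernels are related by

$$\hat H=H-\mu H(I+\mu A)^{-1}A,$$

and conversely with $-\mu$. The correction is $O(t-\tau)$, so boundedness and normalization are preserved.

### B.1 Lower bounds

We show that $T_\mu$ and $\liminf N_L\sqrt{2/L}$ are at least $\ell_\mu$.

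**Cases (i) and (iii).** We may assume $\alpha>\beta$, so $\hat\nu\ge0$. Guarantee (11) reads

$$\alpha\hat f(x)+q\le\beta\hat f(0)+\Psi(x^*),\qquad\Psi:=(\alpha-\beta)\hat f+\hat\nu\|\cdot\|^2.$$

For $\mu>0$ we have $\Psi=\frac2\mu(\hat\nu f-\nu\hat f)$. If $u$ minimizes $\hat f$, it follows that $\Psi(x^*)\le\Psi(u)$. Thus (11) implies $(\hat{\mathrm G})$ for $\hat f$, and likewise with vanishing slack. For $\mu=0$, the two guarantees coincide. By Lemma 2, both quantities are at least the length of $(\hat{\mathrm G})$. This settles case (iii).

In case (i), the data of $(\hat{\mathrm G})$ have $b=0$, $\kappa=0$ and $q_1=\mu\alpha/2$. With $\xi=\sqrt{\hat\nu}\,\zeta$, every path satisfies

$$\rho=1-\xi,\qquad\eta\le1/\alpha,\qquad|dz|=\frac{|d\zeta|}{\sqrt{1-q_1\zeta^2}},$$

and starts with $\xi\ge1-\beta/\alpha$. Its duration is therefore at least the integral in (i).

**Case (ii).** Dropping the function-value term, we may take $\alpha=0$. Apply the envelope construction of Appendix A.2 to $\hat f$, with parameter $L-\mu$. It produces proximal methods such that

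$$c\|g_n+\mu'y_n\|^2\le\beta\big(F(0)-F(u)\big)+(\nu-\mu'\beta/2)\|u\|^2\qquad\text{whenever }-\mu'u\in\partial F(u).$$

Here $\mu'=\mu(1-\mu/L)$, and $u=Lx^*/(L-\mu)$. As in Appendix A.2, it suffices to show that splittings with vanishing mesh have limiting cost at least $\ell_\mu$. The estimates below are uniform as $\mu'\to\mu$ and the slack vanishes, so we write $\mu,\beta,\nu$ for the perturbed values.

Step 1 of Proposition 1 applies with $g_\star=-\mu u$, because now $h_0\ge\mu\|u\|^2$. It gives $\lambda_{ij}>0$ with $\sum_i\lambda_{ij}=\sum_i\lambda_{ji}$ for $1\le j\le n$ and $\sum_i\lambda_{i0}=\beta$. In dimension one,

$$\Phi:=\sum\lambda_{ij}g_i(y_i-y_j)+c(g_n+\mu y_n)^2-\bar\nu u^2\le0,\qquad\bar\nu:=\nu-\mu\beta/2.$$

For $k<n$, let $p^k$ equal $0$ on $\{1,\dots,k\}$ and $1$ at $n$ and $\star$. At the remaining indices $j$, require $\sum_i\lambda_{ij}(p_i^k-p_j^k)=0$. Define $\bar p^k$ in the same way, but with value $0$ at $\star$. The maximum principle gives existence and $0\le\bar p^k\le p^k\le1$. Put

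$$r_k=\sum_{j=0}^k\sum_i\lambda_{ij}p_i^k,$$

and define $\bar r_k\in[0,r_k]$ likewise. Then $r_0\le\beta$.

Consider a block $\{k+1,\dots,l\}$ with $l<n$ and row-sum bound $s$. Take

$$g=G\bar p^k-\mu up^k+\theta(p^k-p^l).$$

The condition $y_n=u$ defines a subspace of dimension at least two in the variables $(G,u,\theta)$. On this subspace,

$$\Phi=cG^2+\bar r_kGu-(\bar\nu+\mu r_k)u^2-(r_l-r_k)\theta u-\theta\big(\bar\sigma G+\sigma(\theta-\mu u)\big).$$

Here $\sigma=\sum_{k<j\le l}\big(\sum_i\lambda_{ij}p_i^l\big)(Bp^k)_j$, and $\bar\sigma$ is the same sum with $\bar p^k$ in place of $p^k$. Both are at most $sr_l$ in absolute value.

The displayed form on $\mathbb R^3$ has at most one positive eigenvalue. Since $c>0$, its minimum over $G$ is nonpositive for all $(u,\theta)$. The discriminant condition for that binary form implies

$$r_l-r_k\le2\sqrt{P(r_k)\Big(sr_l+\frac{(sr_l)^2}{4c}\Big)}+sr_l\Big(\mu+\frac{r_k}{2c}\Big).$$

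While $r_k$ stays bounded, upward increments thus vanish with the mesh. On compact subsets of $(\beta,\infty)$, they are at most $(1+o(1))\sqrt{2r_kP(r_k)}\sqrt{2s}$.

For the last block, take $G=1$ and $\theta=0$, and solve $y_n=u$. This gives $|u|\le s/(1-\mu s)$ and

$$c\le r_k|u|+(|\bar\nu|+\mu r_k)u^2.$$

So the last $r_k$ tends to infinity, and the sequence crosses every compact subinterval of $(\beta,\infty)$. Summing the increments shows that the limiting cost is at least the integral in (ii).

### B.2 Optimal paths with an exact initial state

Assume $0<\ell_\mu<\infty$. In case (ii), raise $\alpha$ to $\alpha_*$, which strengthens (11) and leaves $\ell_\mu$ unchanged. We construct a path for $(\hat{\mathrm G})$ of duration at most $\ell_\mu$ that starts at

$$m=\alpha,\qquad r=\beta .$$

In case (i), keep $\eta=1/\alpha$ while $\xi$ decreases from $1-\beta/\alpha$ to zero. Then lower $\eta$ to zero at no cost.

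Now let $c>0$. At the required starting point,

$$W^2=\eta^2(\alpha+2c\mu)\Big(\alpha-\frac{\mu(\alpha-\beta)^2}{2\hat\nu}\Big)>0,$$

so it is a state. If $\hat\nu=0$, finiteness of $\ell_\mu$ forces $\alpha=\beta$. We then take $\zeta=0$ and omit the fraction.

Regard $m,\varphi,r$ as functions of $z=(z^{(1)},z^{(2)})$, through

$$\zeta=-z^{(1)},\qquad4\sqrt c\,\eta=2z^{(2)}-\sqrt{q_1}\,|z|^2,\qquad q_1=c\mu^2+\mu\alpha/2.$$

Differentiation gives

$$\eta^2|\nabla m|^2=\frac{m^2}{4c}+\mu m-\frac{\mu\alpha}2,\qquad\eta^2\nabla m\cdot\nabla\varphi=\varphi\Big(\frac m{4c}+\frac\mu2\Big),\qquad\eta^2|\nabla\varphi|^2=\frac{\varphi^2}{4c}+\hat\nu. \tag{13}$$

Let $v$ be the projection of $\nabla r$ onto $\{v:v\cdot\nabla\varphi\le0\}$. Then

$$V(r,\varphi):=\eta^2|v|^2=\min_{e\ge0}\eta^2|\nabla r-e\nabla\varphi|^2=\min_{e\ge0}\big\{P(r-e\varphi)+\hat\nu(2e+e^2)\big\}.$$

Using $e\varphi$ as the variable shows that $V$ is nonincreasing in $\varphi$. Also, $V>0$ for $r\ge\beta$ and $0\le\varphi\le\alpha-\beta$. Indeed, $V=P(r)$ if $\hat\nu=0$. Otherwise $\mu\varphi\le2\hat\nu$ gives $V\ge\nu+\mu\beta/2>0$.

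Let $\gamma$ be the solution of $dz/dr=v/|v|^2$ from the required starting point. At maximal speed it has $\dot r=\sqrt{2rV}$, and

$$\frac{d\varphi}{dr}=\min\Big\{0,\ \frac{\varphi P'(r)/2-\hat\nu}{P(r)}\Big\}.$$

One solution of this scalar equation is

$$\varphi_*(r)=\frac{4c\hat\nu}{r+2c\mu+2\sqrt{cP(r)}}.$$

The inequality $\alpha-\beta\ge\varphi_*(\beta)$ is equivalent to $\alpha\ge\alpha_*$. Hence $\varphi\ge\varphi_*\ge0$ along $\gamma$.

Where $v\ne\nabla r$, we have $dm/dr=1$. Elsewhere,

$$\frac{dm}{dr}=\frac{mr/(4c)+\mu(m-\alpha+r)/2}{P(r)}.$$

So $m$ stays at least $\alpha$ and is nondecreasing. Consequently $\gamma$ is monotone, and $W^2=1-4\sqrt{cq_1}\,\eta-q_1\zeta^2$ stays positive. The curve therefore exists for all $r\ge\beta$, and its states tend to $(0,0)$.

In case (ii), $\varphi=\varphi_*$ and $V=P$ along $\gamma$. Its duration is $\ell_\mu$.

In case (iii), take a shortest path for $(\hat{\mathrm G})$ and discard its part with $r<\beta$. It then starts with $\varphi\ge\alpha-\beta=\varphi_\gamma(\beta)$. Since $\dot\varphi\le0$, it obeys $\dot r\le\sqrt{2rV(r,\varphi)}$. Until it meets $\gamma$, we have $\varphi\ge\varphi_\gamma(r)$, and therefore

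$$\dot r\le\sqrt{2rV(r,\varphi_\gamma(r))}.$$

Follow $\gamma$ up to the first meeting point and the shortest path afterwards. If they never meet, follow $\gamma$ throughout. The resulting path has duration at most $\ell_\mu$.

### B.3 Upper bounds

If $\ell_\mu=0$, then $c=0$ and $\alpha\le\beta$, and the output $x_0$ suffices. Otherwise use the path from Appendix B.2. For $m_0=\alpha$ and $r_0=\beta$, inequality (9) for $\hat f$ with $u=x^*$ is exactly (11).

**Models.** Lemma 3 gives (9) with $m_0=\alpha+\delta$ and $r_0=\beta+\delta'$, where $\delta,\delta'\ge0$ are arbitrarily small. Strong convexity gives

$$\hat f(x)-\hat f(x^*)\ge-(f(x)-f^*)-\tfrac\mu2\|x^*\|^2.$$

We obtain (11) with weights $(\alpha-\delta,\ c,\ \beta+\delta',\ \nu+\mu(\delta+\delta')/2)$. Multiplying by $\alpha/(\alpha-\delta)$ yields (11) with arbitrarily small slack. Hence $T_\mu\le\ell_\mu$.

**Gradient methods.** Let $n=\lceil\ell_\mu\sqrt{(L+\mu)/2}\,\rceil$. The proof of Theorem 1(b) turns the path into an $n$-step proximal method with constant stepsize $0<s\le1/(L+\mu)$. Put $L_1=1/s-\mu\ge L$. Write $f$ as the envelope, with parameter $L_1$, of a $\mu$-strongly convex $F$.

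For any $x$, the point $x^+=x-\nabla f(x)/L_1$ satisfies $\nabla f(x)\in\partial F(x^+)$ and

$$f(x^+)\le F(x^+)\le f(x),\qquad\|\nabla f(x^+)\|\le\|\nabla f(x)\|,\qquad\|x^+-x^*\|\le\|x-x^*\|. \tag{14}$$

The last two inequalities follow from cocoercivity of $\nabla f$.

Spend one evaluation on $x_0^+$ and translate this point to the origin. Run the proximal method on $F-\frac\mu2\|\cdot\|^2$. Its proximal step at a point $x$ returns $\big((1+\mu/L_1)x\big)^+$, so it costs one evaluation of $\nabla f$.

By (9), the final point and its subgradient satisfy (11) for $F$, with initial point $x_0^+$. By (14), the final point satisfies (11) for $f$, with initial point $x_0$. Thus $N_L\le n+1$. Together with Appendix B.1, this proves Theorem 2. $\square$
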